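# Pairwise Instability Deconflicts Bounded-Degree Crowds at the Two-Agent Rate per Conflict

Claude

*Autonomous unpublished manuscript*

**Short title:** Negotiation time in crowds

**Abstract.** Agents that cannot communicate can settle who passes first by amplifying small differences in their motion. Two tied agents with instability rate $\lambda$ resolve an asymmetry of size $\varepsilon$ in time about $\lambda^{-1}\log(1/\varepsilon)$. In a crowd, each resolution can undo others. We prove that this interference adds nothing, to leading order, to the mean negotiation time per conflict. We consider any finite network of pairwise conflicts with fixed geometry and boundedly many conflicts per agent, in which both agents of a conflict measure the same arrival-order cue. From independent random initial states of size $\varepsilon$, an event-based local controller almost surely resolves every conflict. Its expected time per conflict is at most $(1+o(1))\lambda^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$, uniformly in the population size. Its speed range can be made arbitrarily close to what a centralized planner needs in the worst case. We also determine, apart from a boundary case, which analytic additive feedback laws resolve every network of a given degree. Finally, under persistent small disturbances, a condition that each agent can check alone lets $N$ agents with different controllers all finish in time $O(\log N)$ with high probability. About twice the optimal speed range suffices for this.

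**One-sentence summary:** With fixed conflict geometry and bounded local congestion, a crowd can resolve its average conflict as fast, to leading order, as an isolated tied pair.

## Introduction

When two agents approach a crossing together, one must pass first. Positive feedback can make the choice without messages or priorities: the agent that is slightly ahead speeds up, and the other slows down. Jankovic, Santillo and Wang identified instability as a source of liveness and asked how to create it and control the departure from it [2].

Sinhmar, Srivastava and Leonard built a controller on this idea, called neuromorphic decision dynamics (NDD) [1]. Each agent aggregates signed arrival-order cues and adjusts its speed along a fixed path. They show that a single critical conflict destabilizes collective indecision. Their analysis is local, near a group tie. Just before their Theorem S1, they *assume* that the resulting decision is reached within a common negotiation time. Their population-independent guarantee rests on that assumption.

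Instability alone does not justify such an assumption. An agent that leaves one conflict may enter another, and a resolved conflict may reopen. Gradient descent from a random start can take exponential time to pass a sequence of saddles [3], and symmetric neural networks can have exponentially long transients [4].

We therefore ask: *how much time and how much speed variation does a crowd need when it relies only on pairwise instability?*

We answer this for conflict networks with fixed geometry and bounded degree, using variants of NDD with exact cue measurements. Theorem 1 bounds the mean negotiation time per conflict by the two-agent value, with the sharp leading constant. It holds for arbitrary timing offsets and uses nearly the smallest speed range possible in the worst case. Theorem 2 gives a sharp criterion for additive feedback with no switching. Theorem 3 treats agents with different controllers, a case left open in [1], provided each satisfies a unilateral instability condition and holds its speed once clear. Corollary 1 transfers the time bounds to moving agents.

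## Results

### Conflict networks

Agent $i\in\{1,\dots,N\}$ has an action $x_i$ in a Euclidean space. For speed control on a fixed path, $x_i=\log(v_i/v_i^{\rm nom})$, where $v_i$ is its speed and $v_i^{\rm nom}$ its nominal speed.

A *conflict network* is a simple graph on the agents with $m\ge1$ edges and maximum degree at most $\Delta$. Each edge $e=\{i,j\}$, called a conflict, has unit vectors $a_i^e,a_j^e$, an offset $b_e$, and a half-width $w_e\in[\underline w,\bar w]$, where $\underline w>0$. Its *cue* is

$$
y_e=\langle a_i^e,x_i\rangle+\langle a_j^e,x_j\rangle-b_e. \tag{1}
$$

The conflict is *resolved* when $|y_e|>w_e$, and *tied* if $b_e=0$. These data are fixed and nonrandom.

For speed control, $y_e=x_i-x_j-b_e$. The sign of $y_e$ says who arrives first, and resolution means that the projected occupancy intervals are disjoint. This description involves no linearization (Materials and Methods).

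The *load* of agent $i$ is $D_i=\sum_{e\ni i}w_e$. Its *authority* is the largest $|x_i|$ that it uses. Time is measured in units of the controller's response time.

### Decision dynamics with hold

Agent $i$ has a gain $\theta_i\in[0,\bar\theta]$ and one scalar decision state for each of its conflicts:

$$
\dot z_i^e=\chi_e(t)\,(-z_i^e+y_e),
\qquad
x_i=\theta_i\sum_{e\ni i}z_i^e\,a_i^e. \tag{2}
$$

The conflict is *active* when $\chi_e=1$. When $\chi_e=0$, its decision states are held. An agent with $\theta_i=0$ does not react at all.

Conflict $e$ is detected at an arbitrary nonrandom time $t_e\ge0$ and is inactive before then. At times $t_e+kT_{\rm c}$, $k=0,1,\dots$, both agents check the cue and set

$$
\chi_e\leftarrow
\begin{cases}
1,&|y_e|\le(1+\rho)w_e,\\
0,&|y_e|\ge(1+2\rho)w_e,\\
\chi_e,&\text{otherwise}.
\end{cases} \tag{3}
$$

Different conflicts need no common clock. No decision states are exchanged, and no agent needs to know another's gain.

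For an isolated tied pair, (2) gives $\dot y_e=\lambda_e y_e$ while the conflict is active, where

$$
\lambda_e=\theta_i+\theta_j-1.
$$

We call $\lambda_e$ the *pair rate*. The *negotiation time* $T_e=\int_0^\infty\chi_e\,dt$ includes every reopening of the conflict.

### Negotiation time and authority in a crowd

**Theorem 1 (A crowd negotiates at the pair rate).** *Suppose $\lambda_e\ge\lambda>0$ for every conflict, and let*

$$
0<\rho\le\tfrac13,\qquad 0<T_{\rm c}\le\frac{\rho\,\underline w}{8\Delta\bar\theta\bar w}.
$$

*Let the states $z_i^e(0)$ be independent and uniform on $[-\varepsilon w_e,\varepsilon w_e]$, where $0<\varepsilon\le1/8$, and put $L=\log(1/\varepsilon)$. There is a constant $C$, depending only on $\Delta,\underline w,\bar w,\bar\theta,\lambda,\rho,T_{\rm c}$, such that the following hold for every population size, all offsets and all detection times.*

1. *Authority: $|x_i(t)|\le(1+3\rho)\theta_iD_i$ for all $i$ and $t$.*

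2. *Resolution: a detected conflict is resolved whenever it is inactive. Almost surely, after a finite time all conflicts stay resolved and all actions stay constant.*

3. *Negotiation time: for every $s\ge1$,*
$$
\mathbb P\Big(\frac1m\sum_e\lambda_eT_e>s\Big)
\le\exp\Big(-m\big[s-L-C\sqrt s\,\log(2s)\big]\Big). \tag{4}
$$
*Moreover,*
$$
\mathbb E\Big[\frac1m\sum_e\lambda_eT_e\Big]\le L+C\sqrt L\,\log L. \tag{5}
$$

4. *Sharpness: every isolated tied pair has $\lambda_eT_e\ge L-\log(2\bar\theta)$, and such a pair would never resolve if $\lambda_e\le0$. For every $\Delta$, there is a network in which any actions resolving all conflicts have $|x_i|>D_i/2$ for some $i$.*

The proof is in Section S1.

For identical agents, take $\theta_i=(1+\lambda)/2$. The authority bound is then $(1+3\rho)(1+\lambda)D_i/2$, which approaches the centralized lower bound as $\lambda,\rho\to0$. Thus the gain at which one pair becomes unstable corresponds exactly to the authority needed by the worst crowd.

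Fixed priorities can cost twice as much. If an agent's neighbors all keep their nominal speeds, their forbidden intervals can cover $[-D_i,D_i]$.

**Mechanism.** While a conflict is active, it adds $\lambda_e$ to the rate at which volume expands in a suitable $m$-dimensional space of decisions. Coupling between conflicts is off-diagonal and does not affect that rate. Since the decisions remain bounded, any one long history of activity can come from only a small set of initial states.

There might still be many possible histories. However, the coupling is symmetric, which gives an energy bound. This limits the number of switches, so the number of histories grows too slowly to offset the expansion.

### A sharp criterion for smooth feedback

We next remove switching and include actuator lag. Let $\varphi$ be an odd real-analytic function, with $\varphi$ and $\varphi'$ bounded. For arbitrary positive time constants, consider

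$$
\tau_i^z\dot z_i=-z_i+\sum_{e\ni i}w_e\,\varphi(y_e/w_e)\,a_i^e,
\qquad
\tau_i^v\dot x_i=-x_i+z_i. \tag{6}
$$

Define

$$
\kappa=\min_{|\gamma|\le1}\varphi'(\gamma),
\qquad
\mu=-\inf_{\gamma\in\mathbb R}\varphi'(\gamma)\ge0.
$$

Here $\kappa$ is the weakest feedback within a conflict, and $\mu$ measures how steeply the evidence can fade.

**Theorem 2 (Which additive laws resolve every network).**

1. *If $2\kappa-(\Delta-1)\mu>1$, then on every network of degree at most $\Delta$, almost every solution of (6) converges to an equilibrium at which all conflicts are resolved.*

2. *If $2\kappa-(\Delta-1)\mu<1$, some network with at most $\Delta+1$ agents has an asymptotically stable equilibrium with an unresolved conflict.*

3. *The bounds $|z_i|,|x_i|\le\|\varphi\|_\infty D_i$ persist if they hold initially. There are functions satisfying the condition in part 1 for all $\Delta$, with $\|\varphi\|_\infty$ arbitrarily close to $1/2$.*

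The proof is in Section S2. It has two consequences for design.

First, destabilizing the tie is insufficient. For $\varphi(\gamma)=c\tanh(g\gamma)$ with $c,g>0$, the criterion is $2cg\operatorname{sech}^2g>1$. It fails for large $g$, even though the tie becomes more unstable.

Second, evidence that fades with growing separation has $\mu>0$. Every such law of the form (6) has a stable unresolved equilibrium on some network of sufficiently high degree.

### Mixed crowds

Now let actions be scalar. Until it *commits*, agent $i$ follows its own law

$$
\dot x_i=f_i(t,x),
$$

where $f_i$ is $C^1$ with bounded derivative in $x$. We assume no symmetry between these laws and no sign condition on their coupling.

At each integer time $n\ge0$, each uncommitted action receives an independent additive disturbance, uniform on $[-\varepsilon,\varepsilon]$. All conflicts are detected at time $0$. Agent $i$ checks at time $0$ and at times $t_i+kT_{\rm c}$, with its own phase $t_i\in[0,T_{\rm c})$. A disturbance precedes a simultaneous check. At the first check at which all its conflicts are resolved, the agent commits and holds $x_i$ permanently.

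**Theorem 3 (A unilateral condition suffices).** *Suppose that, for some $\ell,\rho,\lambda>0$, each agent satisfies the following conditions.*

- *For all disturbances, $x_i$ stays in a fixed interval of length $\ell$ and changes by at most $\rho\underline w/2$ within any time $T_{\rm c}$.*
- *The inequality $\partial f_i/\partial x_i\ge\lambda$ holds wherever some conflict $e\ni i$ has $|y_e|\le(1+\rho)w_e$.*

*Let $B$ be a positive integer with $e^{\lambda B/2}\ge(B/T_{\rm c}+3)\ell/\varepsilon$. Then conflicts between committed agents are always resolved, and for all integers $n\ge0$,*

$$
\mathbb P(\text{some agent is uncommitted at time }nB)\le N(3/4)^n. \tag{7}
$$

*The resulting order $\log N$ cannot be improved within this class.*

The proof is in Section S3. One can take $B=O(\log(1/\varepsilon))$, independently of $N$. The derivative $\partial f_i/\partial x_i$ plays the role of the proprioceptive sensitivity of [1], net of damping.

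For example, starting from $x_i=0$, each agent may use

$$
f_i=-x_i+\sum_{e\ni i}w_e\,\varphi_i(y_e/w_e)\,a_i^e. \tag{8}
$$

Here $\varphi_i$ is any bounded, odd, nondecreasing $C^1$ function with bounded derivative and $\varphi_i'\ge1+\lambda$ on $[-1-\rho,1+\rho]$. Variation of constants gives $|x_i|\le\|\varphi_i\|_\infty D_i+2\varepsilon$, so the hypotheses hold for small $T_{\rm c}$ and $\varepsilon$. This authority bound can be arbitrarily close to $D_i$.

### Sensing range and speed variation

**Corollary 1 (Moving agents).** *Consider agents on fixed paths, each with at most $\Delta$ conflicts, all detected at time $0$. Suppose every contested segment has half-length at most $r$ and center at least $R>r$ ahead of its agent. Put*

$$
w^*=\log\frac{R+r}{R-r}.
$$

*Let $T_{\rm trav}$ be the earliest nominal entry time and $\tau$ the response time, both in physical units. Let $0<\delta,p\le1/2$.*

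*In each of the following cases there are controller parameters and a constant $c>0$, depending only on $\Delta,w^*,\delta$, with this property. For all sufficiently small $\varepsilon$, speeds stay within a factor $e^{\pm\delta}$ of nominal, and all agents pass safely with probability at least $1-p$.*

1. *Controller (2), if $\delta>\Delta w^*/2$ and $\tau\le cT_{\rm trav}/[m\log(1/\varepsilon)+\log(1/p)]$.*
2. *Controller (8), if $\delta>\Delta w^*$ and $\tau\le cT_{\rm trav}/[\log(1/\varepsilon)\log(N/p)]$.*

*Conversely, if $\delta<\frac12\log\big(1+2r\Delta/(R-r)\big)$, there is an instance in which no speed profiles in this range keep all occupancy intervals disjoint.*

The proof is in Section S4. When $R\gg\Delta r$, the threshold in part 1 and the converse threshold are both asymptotic to $\Delta r/R$. No agent stops, so safe passage here also excludes deadlock and livelock.

## Discussion

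For controller (2), the design condition involves only two agents at a time: their gains must sum to more than one. The crowd then resolves every conflict, and its leading-order time per conflict is no worse than that of a tied pair. The argument needs no spectral gap, proximity to a group tie, or assumption on basins of attraction.

### Related work

**Instability and opinion dynamics.** The closest work is [1], which builds on nonlinear opinion dynamics [5]. Contested segments, signed arrival-order evidence, and coupling of decisions through motion are taken from it. So is the observation that one conflict can force an unstable eigenvalue. Theorem 2 applies that observation at every unresolved equilibrium. Stable deadlocks of reactive controllers are analyzed in [6].

**Collision avoidance and intersections.** Reciprocal collision avoidance shares each pairwise maneuver between two agents, but its constraints can become infeasible in congestion [7]. Summing pairwise maneuvers is an established method in air traffic management [8]. Rostomyan, Savla and Ioannou exclude deadlock in one conflict zone using a centralized controller and assigned yielding preferences [9]. Lin and coauthors study the benefits of cyclic precedence [10]. The orders formed here may also be cyclic.

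**Planks and neural networks.** Each set $\{|y_e|\le w_e\}$ is a plank in joint action space. Bang's lemma [11, 12] gives signs such that the sum of the pairwise maneuvers $\pm(w_e/2)(a_i^e,a_j^e)$ lies outside the interior of every plank. The *existence* of a solution with authority near $D_i/2$ therefore follows from Bang's work. The contribution here is that local feedback finds one, at the rate (5). Energy functions for symmetric neural networks, and self-excitation that forces binary decisions, are classical [13, 14].

**Volume and symmetry breaking.** Divergence conditions for almost-global convergence appear in [15]. The principle that escape rate equals expansion minus the entropy of possible histories comes from transient chaos [16]. Our proof bounds that entropy by energy dissipation, uniformly in dimension. Theorem 3 uses the commit-when-clear rule of randomized distributed coloring [17]. Its lower bound is a quantitative instance of Buridan's principle [18].

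### Importance and future directions

Theorem 1 gives a proved, population-independent counterpart of the negotiation time assumed in [1], as an average over conflicts. For example, at a time chosen uniformly from $[0,T]$, the expected fraction of active conflicts is at most $(L+C\sqrt L\log L)/(\lambda T)$.

It remains open whether a comparably simple law can combine authority near $D_i/2$ with completion of *all* conflicts in time $O(\log N)$. For simultaneous detection, Theorem 1 gives only a completion bound linear in $m$.

### Limitations

Our controllers omit the attention state and softmax weights of NDD. We make no convergence claim for the original equations of [1]. Theorem 1 requires the two agents of a conflict to use the same cue, response time and check times. Actuator lag is included only in Theorem 2, whose counterexamples use freely chosen offsets. Corollary 1 covers one episode with simultaneous detection, and its guarantee is probabilistic. We do not analyze a stopping fallback for missed deadlines.

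## Materials and Methods

### Speed conflicts are exactly planks

As in [1], a crossing assigns a contested segment to each of two paths. The pair can violate the safety distance only while both agents occupy these segments. We allow at most one crossing per pair.

Let $[d_i^-,d_i^+]$ be the segment of agent $i$, measured along its path from its position at detection, with $d_i^->0$. At constant speed $v_i$, its occupancy interval in logarithmic time is

$$
[\log d_i^--\log v_i,\ \log d_i^+-\log v_i].
$$

Two intervals are disjoint exactly when the distance between their centers exceeds the sum of their half-lengths. This condition is $|y_e|>w_e^0$, where

$$
y_e=\log\frac{v_i}{v_j}-\frac12\log\frac{d_i^-d_i^+}{d_j^-d_j^+},
\qquad
w_e^0=\frac12\log\frac{d_i^+d_j^+}{d_i^-d_j^-}. \tag{9}
$$

This has the form (1), and any $w_e\ge w_e^0$ may be used. An agent needs only the recorded distances and the current speeds. Exchanging $i$ and $j$ reverses the signs of the cue and both unit vectors. It leaves the controllers unchanged, after reversing the states $z_i^e,z_j^e$ in (2). No labels are therefore needed.

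### Published results used

Besides Liouville's formula, we use two results, both only for Theorem 2.

**(A)** [19] Let $U:\mathbb R^n\to\mathbb R$ be real-analytic and $\Gamma$ symmetric positive definite. Every solution of $\ddot x+\Gamma\dot x+\nabla U(x)=0$ with $(x,\dot x)$ bounded on $[0,\infty)$ converges to $(x^*,0)$, for a critical point $x^*$ of $U$.

**(B)** [20] Let $g$ be a $C^1$ diffeomorphism of $\mathbb R^n$. The points whose orbits converge to some fixed point at which $Dg$ has an eigenvalue of modulus greater than one form a Lebesgue null set.

## Supplementary Text

### S1. Negotiation at the pair rate

Throughout this section, the hypotheses of Theorem 1 hold. The constant $C$ may change between lines and depends only on the parameters listed there. We take $\chi_e$ to be right-continuous and write

$$
\mathcal A(t)=\sum_e\lambda_e\int_0^t\chi_e(t')\,dt'.
$$

#### S1.1 Decisions remain bounded

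**Lemma S1 (Invariance).** *At all times, $|z_i^e|\le(1+3\rho)w_e\le2w_e$. An active conflict has $|y_e|<(1+3\rho)w_e$. A detected inactive conflict has $|y_e|>w_e$.*

*Proof.* Let $t^*$ be the infimum of times at which some active conflict has $|y_e|\ge(1+3\rho)w_e$. Before $t^*$, each state $z_i^e$ is held or relaxes toward a value of modulus below $(1+3\rho)w_e$. It therefore satisfies the stated bound. Hence

$$
|\dot z_i^e|\le4\bar w,\qquad |\dot y_e|\le8\Delta\bar\theta\bar w.
$$

Up to $t^*$, a cue changes by at most $\rho w_e$ in time $T_{\rm c}$.

Suppose $t^*<\infty$. A conflict active at $t^*$ had $|y_e|<(1+2\rho)w_e$ at its latest check, so $|y_e(t^*)|<(1+3\rho)w_e$. The cues are continuous, and the active set is constant just after $t^*$. This contradicts the definition of $t^*$.

Finally, a detected inactive conflict had $|y_e|>(1+\rho)w_e$ at its latest check. It therefore has $|y_e|>w_e$ now. ∎

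#### S1.2 Symmetric coupling limits switching

For each conflict, name its endpoints $i(e)$ and $j(e)$ arbitrarily. Set

$$
\zeta_e=z_{i(e)}^e,\qquad \eta_e=z_{j(e)}^e-z_{i(e)}^e.
$$

Equations (1) and (2) become

$$
y=G\zeta+Q\eta-b,
\qquad
\dot\zeta_e=\chi_e(y_e-\zeta_e),
\qquad
\dot\eta_e=-\chi_e\eta_e, \tag{S1}
$$

where

$$
G_{ef}=\sum_{k\in e\cap f}\theta_k\langle a_k^e,a_k^f\rangle,
\qquad
Q_{ef}=\begin{cases}
\theta_{j(f)}\langle a_{j(f)}^e,a_{j(f)}^f\rangle,&j(f)\in e,\\
0,&\text{otherwise}.
\end{cases}
$$

The matrix $G$ is symmetric, and $G_{ee}=1+\lambda_e$. All absolute row and column sums of $G$ and $Q$ are at most $2\Delta\bar\theta$.

**Lemma S2 (Few switches).** *If $s\ge1$ and $\mathcal A(t)\le ms$, the variables $\chi_e$ switch at most $Cm\sqrt s$ times in total during $[0,t]$.*

*Proof.* Define

$$
\Phi=\tfrac12\zeta^{\mathsf T}(G-I)\zeta+\zeta^{\mathsf T}(Q\eta-b).
$$

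Symmetry gives $\partial\Phi/\partial\zeta_e=y_e-\zeta_e$. Since $\chi_e^2=\chi_e$,

$$
\dot\Phi=|\dot\zeta|^2+\zeta^{\mathsf T}Q\dot\eta. \tag{S2}
$$

Each $\eta_e$ moves monotonically toward zero, so its total variation is at most $2\bar w$. By Lemma S1, the integral of the last term in (S2) has modulus at most $Cm$. The quadratic terms of $\Phi$ also have modulus at most $Cm$.

The term $b_e\zeta_e$ changes only if $e$ is active at some time. At such a time,

$$
|b_e|\le|y_e|+|(G\zeta+Q\eta)_e|\le C.
$$

Thus $|\Phi(t)-\Phi(0)|\le Cm$, whatever the offsets. Integrating (S2) gives $\int_0^t|\dot\zeta|^2\le Cm$. By Cauchy–Schwarz,

$$
\sum_e\int_0^t|\dot\zeta_e|
\le\Big(\sum_e\int_0^t\chi_e\Big)^{1/2}(Cm)^{1/2}
\le Cm\sqrt s.
$$

By (S1), the total variations of the cues sum to at most $Cm\sqrt s$. Between consecutive switches of $\chi_e$, rule (3) forces $y_e$ to vary by at least $\rho\underline w$. Adding at most $m$ first switches proves the claim. ∎

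#### S1.3 Few histories are possible

Fix $s\ge1$, and let $\sigma$ be the first time at which $\mathcal A=ms$. When $\sigma<\infty$, the *history* consists of $\sigma$ and the restriction of $\chi$ to $[0,\sigma)$.

**Lemma S3 (Counting histories).** *As the initial state varies, at most $\exp\big(Cm\sqrt s\log(2s)\big)$ histories occur.*

*Proof.* Call a check of $e$ at time $t$ *eligible* if it is the first check of $e$, or if some conflict sharing an agent with $e$ was active during $[t-T_{\rm c},t)$. This includes $e$ itself. At an ineligible check, $y_e$ has the same value as at the preceding check, so (3) causes no switch.

An *active slot* is an interval between consecutive checks of one conflict during which that conflict is active. At most $ms/(\lambda T_{\rm c})+m$ active slots begin before $\sigma$. Each meets at most two check intervals of each of at most $2\Delta$ conflicts sharing an agent with it. The number of eligible checks before $\sigma$ is therefore at most

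$$
J=\Big\lceil m+4\Delta\Big(\frac{ms}{\lambda T_{\rm c}}+m\Big)\Big\rceil\le Cms.
$$

List these checks chronologically, ordering simultaneous checks by a fixed rule. Record a one for a switch and a zero otherwise, and pad with zeros to length $J$.

This word determines the history. Indeed, the check times are nonrandom, and the part of $\chi$ already decoded determines whether the next check is eligible and whether $\sigma$ has been reached.

By Lemma S2, the word has at most $S=Cm\sqrt s$ ones. For $0<u\le1$,

$$
\sum_{k\le S}\binom Jk\le u^{-S}(1+u)^J\le\exp\big(S\log(1/u)+uJ\big).
$$

Taking $u=1/(2s)$ proves the claim. ∎

#### S1.4 Each long history is unlikely

**Lemma S4 (Volume expansion).** *Each history has probability at most $(4/\varepsilon)^m e^{-ms}$.*

*Proof.* Fix a history and a value of $\eta(0)$. Solve (S1) with $\chi$ prescribed by this history. The path $\eta$ is then independent of $\zeta(0)$, and the map $\zeta(0)\mapsto\zeta(\sigma)$ is affine. By Liouville's formula, its determinant is

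$$
\exp\int_0^\sigma\operatorname{tr}\big(\operatorname{diag}(\chi)(G-I)\big)\,dt
=e^{\mathcal A(\sigma)}=e^{ms}.
$$

If an initial state actually produces this history, its trajectory agrees with this solution. By Lemma S1, its image lies in $\prod_e[-2w_e,2w_e]$. The corresponding values of $\zeta(0)$ therefore have volume at most $e^{-ms}\prod_e4w_e$.

The change of variables from $z$ to $(\zeta,\eta)$ preserves volume. The initial density is at most $\prod_e(2\varepsilon w_e)^{-2}$, and each $\eta_e(0)$ lies in an interval of length $4\varepsilon w_e$. Integrating over $\eta(0)$ bounds the probability by

$$
e^{-ms}\prod_e\frac{(4w_e)(4\varepsilon w_e)}{(2\varepsilon w_e)^2}
=(4/\varepsilon)^m e^{-ms}.\qquad∎
$$

#### S1.5 Proof of Theorem 1

For conclusion 1, apply Lemma S1 to the sum defining $x_i$.

For conclusion 3, the event $\sum_e\lambda_eT_e>ms$ implies $\sigma<\infty$. Lemmas S3 and S4 give (4), after absorbing $\log4$ into $C$.

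Let $g(s)$ be the bracket in (4), and put $s_0=L+C'\sqrt L\log L$. Since $L\ge2$ and $s_0\le(1+C')L$, a sufficiently large $C'$ gives $g(s_0)\ge0$ and $g'\ge1/2$ on $[s_0,\infty)$, uniformly in $L$. Hence

$$
\mathbb P\Big(\frac1m\sum_e\lambda_eT_e>s_0+u\Big)\le e^{-mu/2},\qquad u\ge0. \tag{S3}
$$

Integrating over $u$ and enlarging $C$ proves (5).

For conclusion 2, the total negotiation time is almost surely finite. Each active slot has length $T_{\rm c}$, so there are only finitely many. After the last active slot and the last detection, all actions are constant, and Lemma S1 shows that all conflicts are resolved.

For conclusion 4, an isolated tied pair starts with $|y_e|\le(\theta_i+\theta_j)\varepsilon w_e$ and obeys $\dot y_e=\lambda_ey_e$ while active. It can be inactive after detection only if $|y_e|>w_e$. This proves the time bound and the failure when $\lambda_e\le0$.

Finally, take the complete graph on $\Delta+1$ agents, with $y_{\{i,j\}}=x_i-x_j$ and common half-width $w$. Resolved actions are pairwise more than $w$ apart. Their range exceeds $\Delta w$, so some $|x_i|>\Delta w/2=D_i/2$. ∎

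### S2. Proof of Theorem 2

Choose $F$ with $F'=\varphi$, and set

$$
U(x)=\tfrac12|x|^2-\sum_ew_e^2F(y_e/w_e).
$$

Eliminating $z$ from (6) gives

$$
M\ddot x+\Gamma\dot x+\nabla U(x)=0, \tag{S4}
$$

where $M$ and $\Gamma$ are diagonal, with entries $\tau_i^z\tau_i^v$ and $\tau_i^z+\tau_i^v$ on the coordinates of agent $i$.

For conclusion 1, system (6) is a stable linear system with bounded input, so its forward trajectories are bounded. Result (A), applied in the coordinates $M^{1/2}x$, shows that each converges to an equilibrium.

Suppose conflict $e=\{i,j\}$ is unresolved at an equilibrium. Let $\xi_i=a_i^e$ and $\xi_j=a_j^e$, with all other components zero. Then $|\xi|^2=2$ and $Dy_e\,\xi=2$. At most $2(\Delta-1)$ other conflicts have $Dy_f\,\xi\ne0$, and each has $|Dy_f\,\xi|\le1$. Therefore

$$
\xi^{\mathsf T}\nabla^2U\,\xi\le2-4\kappa+2(\Delta-1)\mu<0.
$$

The least eigenvalue of $\nu^2M+\nu\Gamma+\nabla^2U$ is thus negative at $\nu=0$ and positive for large $\nu$. It vanishes at some $\nu>0$, and this $\nu$ is an eigenvalue of the linearization of (S4).

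The vector field is smooth and globally Lipschitz, so its time-one map is a diffeomorphism. By (B), only a null set of initial states converges to equilibria with an unresolved conflict.

For conclusion 2, first suppose $\mu>0$. Choose $\gamma_0\in(-1,1)$ and $\gamma_1\in\mathbb R$ such that

$$
\kappa'=\varphi'(\gamma_0),\qquad
\mu'=-\varphi'(\gamma_1)>0,\qquad
2\kappa'-(\Delta-1)\mu'<1.
$$

Take the complete graph on $\Delta+1$ scalar agents, with unit half-widths and oriented incidence vectors $u_f$. Assign $\gamma_e=\gamma_0$ to one conflict and $\gamma_f=\gamma_1$ to all others. Define

$$
x^*=\sum_f\varphi(\gamma_f)u_f,
\qquad
b_f=\langle u_f,x^*\rangle-\gamma_f.
$$

Then $x^*$ is an equilibrium with cues $\gamma_f$, so $e$ is unresolved. If $\mathcal L$ is the graph Laplacian,

$$
\nabla^2U(x^*)=I+\mu'\mathcal L-(\kappa'+\mu')u_eu_e^{\mathsf T}.
$$

Since $\mathcal Lu_e=(\Delta+1)u_e$, the vector $u_e$ has eigenvalue $1+(\Delta-1)\mu'-2\kappa'>0$. On its orthogonal complement, the Hessian is at least $I$. It is therefore positive definite, and $(x^*,0)$ is asymptotically stable for (S4).

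If $\mu=0$, use the same construction with a single pair and $2\kappa'<1$. Its Hessian is $I-\kappa'u_eu_e^{\mathsf T}$, which is positive definite.

For conclusion 3, the input to $z_i$ lies in the ball of radius $\|\varphi\|_\infty D_i$. Both first-order filters in (6) preserve this ball. For small $\alpha>0$, take the odd continuous ramp with slope $(1+\alpha)/2$ on $[-1-\alpha,1+\alpha]$ and slope zero elsewhere. Convolution with a sufficiently narrow Gaussian gives an analytic function with $\mu=0$, $\kappa>1/2$ and $\|\varphi\|_\infty\le(1+\alpha)^2/2$. ∎

### S3. Proof of Theorem 3

**Committed pairs.** When the later of two neighbors commits, their conflict is resolved. Neither action changes afterward.

**Progress in one block.** An uncommitted agent had an unresolved conflict at its latest check. By the first hypothesis, that conflict still satisfies $|y_e|\le(1+\rho)w_e$. Hence $\partial f_i/\partial x_i\ge\lambda$ throughout the agent's uncommitted motion.

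Consider a block $[nB,(n+1)B)$, with $k\ge1$ agents uncommitted just before it begins. Sample all disturbances in advance, including those that will go unused. Condition on all of them except those at time $nB$. Just after that disturbance, the $k$ actions have joint density at most $(2\varepsilon)^{-k}$.

Label each of these agents by the check in the block at which it commits, or by "none". There are at most $(B/T_{\rm c}+3)^k$ labelings.

For a fixed labeling, prescribe the corresponding freezing times. The map from initial to final actions is then a composition of flows and translations, and hence a diffeomorphism of $\mathbb R^k$.

Suppose more than $k/2$ agents have label "none". At every initial point that actually produces this labeling, Liouville's formula bounds the Jacobian determinant below by $e^{\lambda Bk/2}$. The images of these points lie in a box of volume $\ell^k$. The conditional probability that more than $k/2$ agents remain is therefore at most

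$$
\Big[(B/T_{\rm c}+3)\frac{\ell}{2\varepsilon}e^{-\lambda B/2}\Big]^k\le2^{-k}\le\tfrac12.
$$

Given the past, the expected number remaining is at most $3k/4$. Iteration and Markov's inequality give (7).

**The logarithm is necessary.** Take $N/2$ disjoint tied pairs, with $y=x_i-x_j$ initially zero and half-width at least $\varepsilon$. Let both members of each pair use the same Lipschitz law, so that $\dot x_i=f(x_i,x_j)$ and $\dot x_j=f(x_j,x_i)$. While both are uncommitted, $|\dot y|\le K|y|$ for some $K\ge0$.

The difference of their disturbances has density at least $1/(4\varepsilon)$ on $[-\varepsilon,\varepsilon]$. If $|y|\le\varepsilon/2$ before a disturbance, then with probability at least $q=e^{-K}/4$ we have $|y|\le\varepsilon e^{-K}/2$ after it. In that case $|y|\le\varepsilon/2$ throughout the next unit of time.

Each pair thus remains unresolved on $[0,n)$ with probability at least $q^n$, independently of the others. For $n=\lfloor\log N/(2\log(1/q))\rfloor$, the probability that all pairs finish before $n$ is at most $e^{-\sqrt N/2}$. ∎

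### S4. Safe passage of moving agents

Times in this section are in physical units.

**Lemma S5 (Motion during negotiation).** *Suppose $|x_i(t)|\le\delta\le1/2$ for all $i$ and $t$, and all actions are constant after time $\beta T_{\rm trav}$, where $0<\beta\le1/6$. If a conflict's final cue satisfies $|y_e|>w_e^0+24\delta\beta$, its actual occupancy intervals are disjoint.*

*Proof.* No agent reaches a contested segment by time $\beta T_{\rm trav}$, because $\beta e^\delta<1$. Afterward, agent $i$ has traveled a distance $v_i^*(t+o_i)$, where $v_i^*$ is its final speed and

$$
|o_i|\le\beta T_{\rm trav}(e^{2\delta}-1).
$$

It reaches a segment endpoint at distance $d$ at time $d/v_i^*-o_i$. Since $d/v_i^*\ge e^{-\delta}T_{\rm trav}$, the relative difference from the constant-speed prediction is at most

$$
\beta e^\delta(e^{2\delta}-1)\le6\delta\beta\le\tfrac12.
$$

Each logarithmic passage time therefore changes by at most $12\delta\beta$. By (9), the predicted logarithmic intervals are separated by $|y_e|-w_e^0>24\delta\beta$. The actual intervals remain disjoint. ∎

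*Proof of Corollary 1.* Equation (9) gives $w_e^0\le w^*$. Use the common half-width $w=w^*+24\delta\beta$.

For part 1, take $\theta_i=(1+\lambda)/2$. Choose $\beta,\lambda,\rho$ small enough that $(1+3\rho)(1+\lambda)\Delta w/2\le\delta$, and choose $T_{\rm c}$ as in Theorem 1. That theorem gives the speed bound. All checks are simultaneous, so once every conflict is inactive, none reactivates. Completion therefore takes physical time at most $\tau\sum_eT_e$. By (S3), with probability at least $1-p$ this is at most

$$
C\tau\big[m\log(1/\varepsilon)+\log(1/p)\big].
$$

For small $c$, this is at most $\beta T_{\rm trav}$, and Lemma S5 applies.

For part 2, choose $\beta,\lambda,\rho$ and the functions in (8) so that $\|\varphi_i\|_\infty\Delta w<\delta$. For small $T_{\rm c}$ and $\varepsilon$, the speed bound and the hypotheses of Theorem 3 hold. By (7), with probability at least $1-p$ all agents commit within time $C\tau\log(1/\varepsilon)\log(N/p)$. Apply Lemma S5 again.

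For the converse, take $\Delta+1$ mutually conflicting agents with nominal speed $v$ and contested segments $[R-r,R+r]$. The first enters no earlier than $(R-r)e^{-\delta}/v$. Each crossing takes at least $2re^{-\delta}/v$, and the last agent enters no later than $(R-r)e^\delta/v$. Disjoint occupancy therefore requires

$$
e^{2\delta}\ge1+\frac{2r\Delta}{R-r}.\qquad∎
$$
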